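# Monotonicity constraints can force additivity in a boosted trees model

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an additively modeled feature, the SHAP dependence plot is a shifted copy of the partial dependence plot. We show that monotonicity constraints alone can bring about this agreement. Under the rule used by XGBoost and, by default, LightGBM, sums of trees represent every increasing function of two features, but not of three, whatever their number and depth. For targets $\psi(S)$, where $S$ sums the increasing effects of many independent features, we determine the limiting approximation error. It vanishes exactly when $\psi'$ is a mixture of exponentials. If $\psi$ is a centered sigmoid, no constrained model beats tree stumps asymptotically. Any model that matches them has SHAP dependence plots that collapse onto its partial dependence plots, although those of the target do not. Majority votes serve as an illustration.

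***keywords:*** machine learning, xai, shap, gradient boosted trees, monotonicity constraints

## 1 Introduction

In a 2022 note [12], Michael Mayer showed that the SHAP dependence plot [11] of an additively modeled feature in a boosted trees model is parallel to its partial dependence plot (PDP) [5]. There, additivity is requested through tree stumps or interaction constraints, and monotonicity constraints are mentioned as a separate tool. We ask whether the tools are really separate: can monotonicity constraints make a model additive without being asked to?

XGBoost [3] and, by default, LightGBM [9] enforce monotonicity by a *midpoint rule*. After a split on a constrained feature, the midpoint of the two child values bounds all later leaves on one side from above, and all those on the other side from below. Auguste, Malory and Smirnov [1] point out that this over-constrains a single tree, and they propose weaker rules. For ensembles, it has been argued that later trees repair the bias of earlier ones (see [2], as quoted in [8]). The cost of the constraints has been measured empirically in [15].

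On the theoretical side, Ki and Guntuboyina [10] describe the function class of XGBoost without such constraints. Mikulincer and Reichman [13] show that certain neural networks with nonnegative weights miss some increasing functions. If each tree is merely required to be increasing, as in monotone BART [4], then one large tree represents any increasing function on a grid. We know of no earlier description of what sums of midpoint trees can represent.

In this paper, we show that the bias of the midpoint rule survives any number of trees of any depth. For single-index targets in high dimension, we identify exactly what remains learnable. Of a centered sigmoid, only the additive part remains.

Section 2 contains the background and the main results. Section 3 gives explicit numbers for majority votes.

## 2 Results

Let $X=(X_1,\dots,X_p)$ have independent components. Every square-integrable $f=f(X)$ has an orthogonal Hoeffding decomposition $f=\sum_A f_A$ over feature subsets $A$, and

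$$\sum_j \mathbb E\operatorname{Var}(f\mid X_{\setminus j})=\sum_A|A|\,\mathbb E f_A^2\ \ge\ \operatorname{Var}f, \tag{1}$$

which is the Efron–Stein inequality [14, Chapter 8].

We use SHAP values $\phi_j$ with contribution function $v(A)=\mathbb E f(x_A,X_{\setminus A})$. Under independence, both versions of TreeSHAP compute these values when given exact probabilities. They satisfy $\phi_j=\sum_{A\ni j}f_A/|A|$, while the partial dependence function is $\mathrm{PD}_j=\mathbb E f+f_{\{j\}}$, see [7]. The total gap between the two types of plots is therefore

$$\Gamma(f):=\sum_j\mathbb E\big(\phi_j-\mathrm{PD}_j+\mathbb E f\big)^2=\sum_{|A|\ge2}\frac{\mathbb E f_A^2}{|A|}\ \le\ \tfrac12\operatorname{Var}(f-g) \tag{2}$$

for every additive function $g$.

### 2.1 The midpoint rule

"Increasing" always means nondecreasing, and all $p$ features are constrained to be increasing. Decreasing features are covered by a change of sign. A *box* is a product of intervals. A split cuts a box into a lower and an upper part along one feature, with the threshold belonging to either part.

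We use only the following property of the midpoint rule:

> At every split, no leaf value in the lower subtree exceeds any leaf value in the upper subtree.

Let $\mathcal M$ be the set of all finite sums of such trees, with no limit on number or depth. It contains every model that the rule can produce, regardless of data, loss and tuning.

A *list* is a set $U\subseteq\mathbb R^p$ built as follows, in the manner of Rivest's decision lists [16]. Start with the box $\mathbb R^p$. Split the current box, and either *accept* its upper part or *reject* its lower part. Continue with the other part, and after finitely many steps accept or reject what is left. The set $U$ is the union of the accepted boxes. Its indicator is increasing.

**Lemma 1.** $\mathcal M$ consists of the functions $c_0+\sum_k c_k1_{U_k}$ with $c_0\in\mathbb R$, finitely many lists $U_k$, and $c_k\ge0$ for $k\ge1$.

*Proof.* The indicator of a list is a tree with the required property. Conversely, such a tree $T$ is a constant plus a nonnegative combination of indicators of sets $U=\{T\ge v\}$. Start at the root. If some leaf of the lower subtree has value at least $v$, then the whole upper part lies in $U$, and we accept it. Otherwise, we reject the lower part. Repeating this in the remaining subtree shows that $U$ is a list. ∎

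**Proposition 1.** For $p\le2$, every increasing function on a finite grid is the restriction of a model in $\mathcal M$.

*Proof.* It suffices to take $p=2$ and an increasing indicator $1_U$. In the current box, consider the grid point with largest $x_1$ and smallest $x_2$. If it lies in $U$, so do all points of the box with that value of $x_1$, and we accept them. If not, no point of the box with that value of $x_2$ lies in $U$, and we reject these. By induction, $U$ agrees with a list on the grid. ∎

The statement fails for three features, see Proposition 4. We now quantify the failure for many features.

### 2.2 Single-index targets

Let $S=\sum_j Z_j$ with $Z_j=g_j(X_j)$. We assume that each $g_j$ is increasing with values in an interval of length $\delta$, and that

$$\mathbb E Z_j=0,\qquad \operatorname{Var}S=1,\qquad \mathbb E Z_j^+\ge a\delta \tag{3}$$

for a constant $a>0$. The last condition says that the features have comparable importance. It implies $a\le1/4$ and $\delta\le1/(2a\sqrt p)$. Any standardized sum of bounded, nondegenerate i.i.d. features is an example.

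Let $G$ be standard normal. By Goldstein's theorem [6], the $L^1$ distance between the distribution functions of $S$ and $G$ is at most $\sum_j\mathbb E|Z_j|^3\le\delta$. Hence

$$|\mathbb E w(S)-\mathbb E w(G)|\le\delta\quad\text{for every 1-Lipschitz } w. \tag{4}$$

For a box $B=\prod_jI_j$ of positive probability, let $\ell_j$ and $r_j$ be the probabilities that $X_j$ falls below and above $I_j$. Put

$$L(B)=\sum_j\ell_j,\qquad R(B)=\sum_jr_j,\qquad m(B)=\mathbb E(S\mid B).$$

**Lemma 2.**

1. $-\delta R(B)\le m(B)\le\delta L(B)$ and $m(B)\ge a\delta L(B)-2\delta R(B)$.
2. If $h'$ is 1-Lipschitz, then $|\mathbb E(h(S)\mid B)-\mathbb E h(S+m(B))|\le2\delta^2(L(B)+R(B))$.
3. A list $U$ of probability $u$ satisfies $\operatorname{Cov}(1_U,S)\ge a\delta\,u(1-u)$.

*Proof.* Fix a feature and drop its index. Let $z_-\le z\le z_+$ be the conditional means of $Z$ below, inside and above $I$, using the value $z$ for a null event. From $\mathbb E Z=0$,

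$$z=\ell(z-z_-)-r(z_+-z),$$

so $-\delta r\le z\le\delta\ell$. Suppose $\ell>0$. Then $z_-\le0$. Moreover, $Z\le z$ below $I$ and $Z\ge z_-$ inside $I$. Thus

$$a\delta\le\mathbb E(Z-z_-)^+\le(z-z_-)+\delta r. \tag{5}$$

This gives $z\ge a\delta\ell-2\delta r$, which also holds for $\ell=0$. Summing over the features proves part 1.

For part 2, we use Lindeberg's replacement argument. Given $B$, the sum $S-m(B)$ has independent terms $Z'-z$, where $Z'$ has the law of $Z$ given $I$. We replace these by the variables $Z$, one at a time. Both $Z'-z$ and $Z$ are centered and lie in $[-\delta,\delta]$. With the other terms fixed, we may therefore subtract from the test function its tangent at $0$, which makes it $\delta$-Lipschitz on that interval. Couple $Z'$ and $Z$ so that they agree when the feature falls in $I$. Then

$$\mathbb E|Z'-z-Z|\le\delta(\ell+r)+|z|\le2\delta(\ell+r),$$

so each replacement costs at most $2\delta^2(\ell+r)$.

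For part 3, condition on $X_{\setminus j}$. The section of $U$ is an upper half-line. If its probability is neither 0 nor 1, then (5) applies with $r=0$. Thus the conditional covariance $\ell(1-\ell)(z-z_-)$ of $1_U$ and $Z_j$ is at least $a\delta\operatorname{Var}(1_U\mid X_{\setminus j})$. Otherwise both quantities vanish. Take expectations, sum over $j$, and use (1). ∎

The next lemma is the core of the argument. It says that, against smooth functions of $S$, a constrained model acts like a positive mixture of shifts. Write

$$q_h(\lambda)=\frac{\mathbb E h(G+\lambda)-\mathbb E h(G)}{\lambda}=\int_0^1\mathbb E h'(G+t\lambda)\,dt,\qquad \varepsilon=\frac{18\,\delta}{a^2}.$$

**Lemma 3.** For every $f\in\mathcal M$, there is a positive measure $\nu$ on $\mathbb R$ with total mass $\operatorname{Cov}(f,S)$ such that

$$\Big|\operatorname{Cov}(f,h(S))-\int q_h\,d\nu\Big|\le M\varepsilon\operatorname{Cov}(f,S)$$

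whenever $h'$ is $M$-Lipschitz.

*Proof.* By Lemma 1 and linearity, we may assume that $M=1$ and $f=1_U$ for a list $U$ of probability $0<u<1$. We may also assume $u\le1/2$. Otherwise, reflect all features, work with the complement of $U$, the index $-S$ and the function $-h(-s)$, and reflect the resulting measure. With $c=\operatorname{Cov}(1_U,S)$, Lemma 2(3) now gives

$$\delta u\le 2c/a. \tag{6}$$

Let $D_1,\dots,D_n$ be the accepted boxes of positive probability, in order of acceptance. Denote their probabilities by $\pi_i$, and write $L_i,R_i,m_i$ for $L(D_i),R(D_i),m(D_i)$. Then $c=\sum_i\pi_im_i$.

*Step 1: The $R_i$ are typically small.* Put $u_i=\pi_i+\dots+\pi_n$. A rejection leaves $R$ of the current box unchanged, and so does the acceptance of a null set. Accepting $D_l$ from the current box $C$, for $l<n$, raises it by at most

$$\pi_l/\mathbb P(C)\le\pi_l/u_l\le\log(u_l/u_{l+1}).$$

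An accepted box has the same $R$ as the box from which it is cut. Hence $R_i\le\log(u/u_i)$, and

$$\sum_i\pi_iR_i^k\le\int_0^u\log^k(u/t)\,dt=k!\,u,\qquad k=1,2. \tag{7}$$

*Step 2: Boxes act as shifts.* Define $\tilde q$ like $q_h$, with $S$ in place of $G$. Lemma 2(1) and (7) give $a\delta\sum_i\pi_iL_i\le c+2\delta u$. By Lemma 2(2), (6), (7) and $a\le1/4$,

$$\Big|\operatorname{Cov}(1_U,h(S))-\sum_i\pi_im_i\,\tilde q(m_i)\Big|\le2\delta^2\sum_i\pi_i(L_i+R_i)\le\frac{10\,\delta c}{a^2}.$$

*Step 3: Negative weights cancel.* Up to a null set, $D_1\cup\dots\cup D_k$ is again a list. By Lemma 2(3), all partial sums of the weights $\pi_im_i$ are nonnegative. Going through the boxes in order, we can therefore cancel each negative weight against unused portions of *earlier* positive weights. Let $\nu$ place the unused portion of each positive weight $\pi_lm_l$ at the point $m_l$. Its total mass is $c$.

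Suppose $m_i<0$ and $l<i$. Lemma 2(1) gives $|m_i|\le\delta R_i$ and $L_i\le2R_i/a$. The box $D_l$ differs in at most one coordinate from a box containing $D_i$, so $L_l\le L_i+1$. Consequently,

$$m_l-m_i\le\delta(L_i+1)+\delta R_i\le\delta(1+3R_i/a).$$

Since $\tilde q$ is $\tfrac12$-Lipschitz, (7) and (6) yield

$$\Big|\sum_i\pi_im_i\,\tilde q(m_i)-\int\tilde q\,d\nu\Big|\le\frac{\delta^2}2\sum_i\pi_iR_i\Big(1+\frac{3R_i}a\Big)\le\frac{7\,\delta c}{a^2}.$$

Finally, $|\tilde q-q_h|\le\delta$ by (4). Adding the three errors proves the claim. ∎

Let $\mathcal K$ be the set of continuously differentiable functions $\kappa$ with $\mathbb E\kappa(G)^2<\infty$ and

$$\kappa'(s)=\int e^{\lambda s}\rho(d\lambda),\qquad s\in\mathbb R,$$

for some positive measure $\rho$ on $\mathbb R$. Our first main result identifies $\mathcal K$ as the class of learnable functions.

**Proposition 2.** Let $p\to\infty$ along any sequence of indices satisfying (3) with fixed $a$. Let $\psi$ be increasing with $|\psi(s)|\le Ce^{C|s|}$ for some $C$. Then

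$$\inf_{f\in\mathcal M}\mathbb E\big(\psi(S)-f\big)^2\ \longrightarrow\ \min_{\kappa\in\mathcal K}\mathbb E\big(\psi(G)-\kappa(G)\big)^2.$$

In particular, the error tends to zero if and only if $\psi\in\mathcal K$.

*Proof.* By (4), $S$ converges in law to $G$. Taylor's formula gives $\mathbb E e^{\theta S}\le\exp(\theta^2e^{|\theta|\delta}/2)$ for every $\theta$. Expectations of almost everywhere continuous functions of at most exponential growth therefore converge.

*Upper bound.* Put $e_\lambda(s)=(e^{\lambda s}-1)/\lambda$ and $e_0(s)=s$. For fixed $p$, each $e_\lambda(S)$ is a uniform limit of models in $\mathcal M$. To see this, approximate the $g_j$ by increasing step functions.

- For $\lambda>0$, the product $\prod_je^{\lambda g_j}$ expands into a nonnegative combination of indicators of upper orthants, and these are lists.
- For $\lambda<0$, it expands into lower orthants, whose complements are lists. Division by $\lambda$ supplies the required sign.
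- For $\lambda=0$, stumps suffice.

Hence the limit superior of the left side is at most $\mathbb E(\psi(G)-\kappa(G))^2$ whenever $\kappa$ is a constant plus a finite nonnegative combination of the $e_\lambda$.

These functions are dense in $\mathcal K$ in the Gaussian $L^2$ norm. Indeed, $\kappa=\kappa(0)+\int e_\lambda\,\rho(d\lambda)$, and every $e_\lambda(s)$ has the sign of $s$. Dominated convergence allows us to restrict $\rho$ to a compact interval. We can then discretize it, because $\lambda\mapsto e_\lambda$ is continuous in that norm.

*Lower bound.* Choose models $f_p\in\mathcal M$ whose errors tend to the limit inferior along a subsequence. They are bounded in $L^2$, so their measures $\nu_p$ from Lemma 3 have bounded mass. Along a further subsequence, $\nu_p$ converges vaguely to a finite measure $\nu$, and $(f_p,S)$ converges in law to a pair $(Y,G)$ with $\mathbb E Y^2<\infty$. Define $\kappa(G)=\mathbb E(Y\mid G)$. By Fatou's lemma and Jensen's inequality, the limit inferior is at least $\mathbb E(\psi(G)-\kappa(G))^2$.

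It remains to show that $\kappa\in\mathcal K$. Let $\tau$ be smooth with compact support, and put $h(s)=s\tau(s)-\tau'(s)$, as in Stein's method. Integration by parts gives $\mathbb E h(G+\lambda)=\lambda\,\mathbb E\tau(G+\lambda)$. Thus $\mathbb E h(G)=0$ and $q_h(\lambda)=\mathbb E\tau(G+\lambda)$, which is continuous and vanishes at infinity. Since the $f_p$ are uniformly integrable, we may pass to the limit in Lemma 3:

$$\mathbb E\big(\kappa(G)h(G)\big)=\int\mathbb E\tau(G+\lambda)\,\nu(d\lambda).$$

With $\gamma$ the standard normal density, this reads

$$-\int\kappa\,(\tau\gamma)'\,ds=\int(\tau\gamma)(s)\int e^{\lambda s-\lambda^2/2}\,\nu(d\lambda)\,ds.$$

As $\tau\gamma$ ranges over all test functions, the distributional derivative of $\kappa$ is the inner integral, which is continuous in $s$. So a version of $\kappa$ lies in $\mathcal K$, with $\rho(d\lambda)=e^{-\lambda^2/2}\nu(d\lambda)$. Together with the upper bound, this also shows that the minimum is attained. ∎

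**Remark 1 (Examples).** The functions $e^s$, $-e^{-s}$ and $\sinh s$ are learnable. If $\rho$ has mass away from zero, then $|\kappa|$ grows at least exponentially in one direction. Hence an increasing $\psi$ of polynomial growth is learnable only if it is affine. This excludes all nonconstant bounded functions, as well as $\max(s,0)$ and $s^3$.

### 2.3 Consequences for SHAP

Call $\psi$ a *centered sigmoid* if $\psi'$ is nonnegative, nonconstant, even, nonincreasing on $[0,\infty)$, and Lipschitz with some constant $M$. The logistic and normal distribution functions are examples.

For $F=\psi(S)$, put $\beta=\operatorname{Cov}(F,S)\ge0$. The additive fit $\mathbb E F+\beta S$ has mean squared error $\operatorname{Var}F-\beta^2$, and constrained tree stumps approximate it arbitrarily well. Our second main result compares all constrained models with this fit.

**Proposition 3.** Let $\psi$ be a centered sigmoid, assume (3), and put $\eta=(\beta+2M\varepsilon)^2-\beta^2$. Every $f\in\mathcal M$ satisfies

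$$\mathbb E(F-f)^2\ \ge\ (\operatorname{Var}F-\beta^2)-\eta+2\,\Gamma(f). \tag{8}$$

For fixed $\psi$ and $a$, we have $\eta=O(p^{-1/2})$, whereas $\liminf_{p\to\infty}\Gamma(F)>0$.

*Proof.* The function $\psi'$ is a constant plus a positive mixture of indicators of centered intervals. Shifting $G$ cannot increase the probability of such an interval, so $q_\psi(\lambda)\le\mathbb E\psi'(G)$ for all $\lambda$. By Taylor's formula and (4),

$$\mathbb E\big(Z_j\psi(S)\big)\ge\operatorname{Var}(Z_j)\big(\mathbb E\psi'(S-Z_j)-M\delta\big)\ge\operatorname{Var}(Z_j)\big(\mathbb E\psi'(G)-3M\delta\big).$$

Summing over $j$ gives $\mathbb E\psi'(G)\le\beta+M\varepsilon$. With $\beta_1=\beta+2M\varepsilon$, Lemma 3 now yields $\operatorname{Cov}(f,F)\le\beta_1\operatorname{Cov}(f,S)$. Therefore,

$$\begin{aligned}\mathbb E(F-f)^2&\ge\operatorname{Var}F+\operatorname{Var}f-2\beta_1\operatorname{Cov}(f,S)\\&=\operatorname{Var}F-\beta_1^2+\operatorname{Var}(f-\beta_1S).\end{aligned} \tag{9}$$

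Since $\beta_1S$ is additive, (8) follows from (2). The order of $\eta$ follows from $\beta\le\psi'(0)$.

For the last claim, let $V=\sum_{|A|\ge2}\mathbb E F_A^2$. The additive part of $F$ has bounded increasing components, so it is a limit of models in $\mathcal M$. Its mean squared error is $V$. By (8),

$$\liminf V\ge\operatorname{Var}\psi(G)-\operatorname{Cov}(\psi(G),G)^2>0.$$

By the Cauchy–Schwarz inequality, (1) and (2),

$$V^2\le\Gamma(F)\sum_j\mathbb E\operatorname{Var}(F\mid X_{\setminus j})\le\Gamma(F)\,\psi'(0)^2.$$

This finishes the proof. ∎

**Remark 2 (Practical consequences).** In the situation of Proposition 3:

- Deeper trees, more trees and more data improve on the best model of stumps by at most $O(p^{-1/2})$.
- A constrained model that is as accurate as the additive fit has $\Gamma(f)=O(p^{-1/2})$. The conclusion of [12] thus holds approximately for all features at once, without any interaction constraint.
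- The plots of the target keep a positive total gap. Their agreement in the fitted model is caused by the midpoint rule, even though every constraint is true.

**Remark 3 (Link functions).** The results concern the scale on which the trees are summed, and the lower bounds hold for any training loss. If the link function undoes $\psi$, the target is additive on that scale and nothing is lost.

**Remark 4 (Unconstrained features).** Fixing the values of any further, unconstrained features turns a model into an element of $\mathcal M$. The lower bounds therefore apply conditionally on these features, whenever the assumptions hold conditionally.

## 3 Illustration

The constant in Lemma 3 is crude. To see the effect at realistic dimensions, let $p$ be odd, let $X$ be uniform on $\{-1,1\}^p$, and consider the majority vote $F=\operatorname{sign}N$ with $N=\sum_jX_j$. It has variance 1, and a single increasing tree of depth $p$ represents it exactly.

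### 3.1 Three voters

**Proposition 4.** For $p=3$, we have $\min_{f\in\mathcal M}\mathbb E(F-f)^2=1/28$.

*Proof.* Let $A_k$ be the average of $f$ over the points with $k$ positive votes. For a nonconstant list indicator, $A_3-A_0=1$. The difference $A_2-A_1$ is a multiple of $1/3$ and equals 1 only for the majority set. That set is not a list, because a list indicator is constant on some half-cube $\{x_j=\pm1\}$. By Lemma 1, every $f\in\mathcal M$ thus satisfies

$$3(A_2-A_1)\le2(A_3-A_0).$$

Put $y=1-(A_3-A_0)/2$ and $z=1-(A_2-A_1)/2$, so that $3z-2y\ge1$. By the inequalities of Jensen and Cauchy–Schwarz,

$$\mathbb E(F-f)^2\ge\tfrac14y^2+\tfrac34z^2\ge\tfrac1{28}(3z-2y)^2\ge\tfrac1{28}.$$

For equality, take $9/7$ times the average of the six trees $\min(x_i,\max(x_j,x_k))$ and $\max(x_i,\min(x_j,x_k))$ with $\{i,j,k\}=\{1,2,3\}$. Its values for $0,1,2,3$ positive votes are $-9/7,-6/7,6/7,9/7$. ∎

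### 3.2 Many voters

Let $p=2n+1$. Put $b_k=\binom{2k}k4^{-k}$ for $k\ge0$ and $b_k=1$ for $k<0$. Since $\operatorname{Cov}(F,X_j)=b_n$, the best model of stumps explains the share $pb_n^2$ of the variance. It is classical that this tends to $2/\pi$ [14, Chapter 5].

**Proposition 5.** Let $\bar b_n=\sum_{l\ge0}2^{-l-1}b_{n-l}$. Every $f\in\mathcal M$ satisfies

$$\mathbb E(F-f)^2\ge1-p\,\bar b_n^{\,2}+2\,\Gamma(f),$$

and $p\,\bar b_n^{\,2}\to2/\pi$.

*Proof.* As in (9), it suffices to show $\operatorname{Cov}(1_U,F)\le\bar b_n\operatorname{Cov}(1_U,N)$ for nonconstant list indicators. Discard the steps that remove no point of the cube. Apart from the final decision, steps $i=0,1,\dots$ then halve a box $C_i$ of probability $2^{-i}$.

Let $\Delta_i(Y)$ be the mean of $Y$ on the upper half of $C_i$ minus its mean on the lower half. Decomposing $1_U$ into its martingale increments gives

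$$\operatorname{Cov}(1_U,Y)=\tfrac14\sum_iw_i\Delta_i(Y),\qquad w_i=2^{-i}\Delta_i(1_U)\in[0,2^{-i}].$$

Here $\Delta_i(N)=2$ and $\Delta_i(F)=2t_i$, where $t_i$ is the probability, given $C_i$, that the $2n$ votes other than the splitting one are tied. We must bound the $w$-weighted average of the $t_i$.

First, $t_i\le b_{n-l}$ if $C_i$ fixes at most $l$ negative votes. To see this, cancel opposite fixed votes in pairs. There remain $2d\ge2(n-l)$ votes, of which $e$ are fixed to a common sign. The probability of a tie is $\binom{2d-e}d2^{e-2d}$. For $e<d$, raising $e$ by one multiplies this by $2(d-e)/(2d-e)\le1$, and for $e>d$ it is zero. Hence it is at most $b_d\le b_{n-l}$.

By symmetry, assume that the list begins with exactly $k\ge1$ rejections, and let $v=\mathbb P(U\mid C_k)$. Then $w_{k-1}=2^{1-k}v$ and $w_k=2^{1-k}(1-v)$, where $w_k=0$ if $C_k$ is accepted whole. The total weight is thus at least $2^{1-k}$. Furthermore, $t_i\le b_n$ for $i\le k$, and $t_{k+l}\le b_{n-l}$. The weighted average is therefore at most

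$$b_n+\sum_{l\ge1}2^{-l-1}(b_{n-l}-b_n)=\bar b_n.$$

Finally, $b_{n-l}/b_n\le1/b_l\le2\sqrt l$ for $l\ge1$, so $\bar b_n/b_n\to1$ by dominated convergence. ∎

The recursion $\bar b_n=(b_n+\bar b_{n-1})/2$ with $\bar b_0=1$ gives the following shares of explained variance.

| Voters $p$ | 3 | 15 | 21 | 31 | 51 | $\to\infty$ |
|---|---|---|---|---|---|---|
| Best model of stumps | 0.750 | 0.658 | 0.652 | 0.647 | 0.643 | $2/\pi$ |
| Best model in $\mathcal M$ | $27/28$ | $\le0.838$ | $\le0.747$ | $\le0.700$ | $\le0.672$ | $2/\pi$ |
| Best increasing tree | 1 | 1 | 1 | 1 | 1 | 1 |

## 4 Discussion

Under the midpoint rule, monotonicity constraints also restrict interactions. With at most two constrained features, this costs no expressiveness. With three or more, it can cause a bias that no amount of boosting removes. For a centered sigmoid of many features, it removes the interactions altogether in the limit. Agreement between SHAP dependence plots and PDPs of such a model still describes the model correctly, but it is not evidence that the regression function is additive. Less restrictive rules, such as those in [1], fall outside Lemma 1.

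Our quantitative results assume independent features of comparable importance. We have not determined the learnable class for dependent features, nor the optimal rate in Proposition 3.
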